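# The dimension of Lyapunov certificates for linear components via Hankel singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assume-guarantee calculus of Capucci and Myers, each component of a network of ODEs contributes one number, the value of its storage function, to the Lyapunov function of the network. We ask how many numbers it must contribute when these may be arbitrary continuous functions of its state, combined in any way with the state of everything else.

For every stable linear component with $n$ states and Hankel singular values $\sigma_j$, and every $\varepsilon>0$, we construct a stable linear network with robustness margin at least $\varepsilon$ in which the component must contribute at least $\min(n,\,1+\#\{j:\sigma_j>\varepsilon/2\})$ numbers. Conversely, $k+1$ numbers suffice in all such networks if the component has a stable model of order $k$ with $H_\infty$ error below $\varepsilon/2$. The factor $1/2$ is optimal in both statements. For linear components with scalar ports, bandwidth $L$ and a normalized quadratic contract, the worst case is $(2/\pi+o(1))\,L\ln(1/\varepsilon)$ as $L\to\infty$ and $\ln(1/\varepsilon)/\ln L\to\infty$.

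## 1 Introduction

A compositional stability proof replaces each component of a network by a short summary and then reasons about the summaries. Capucci and Myers [4] organize such proofs into an algebra of certified lenses. An open ODE $\dot x=u(x,a)$, $o=v(x)$ is certified by a storage function $\varphi$, an assumption $\alpha$, a guarantee $\gamma$ and a slack $\kappa$ when

$$
\begin{cases}
\mathrm d\varphi(u(x,a))+\varphi(x)\le \alpha(v(x),a)+\kappa(\varphi(x)),\\
\gamma(v(x))\le\varphi(x).
\end{cases}\tag{1.1}
$$

Their rule COMP certifies a network by the sum $\varphi_1(x_1)+\dots+\varphi_N(x_N)$.

There are two natural ways to strengthen this rule. One can replace addition by another operation, perhaps chosen for the network at hand. One can also let storage functions take values in $\mathbb R^d$. Seen from a single component with state $x$, either change produces a Lyapunov function

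$$
V(x,y)=\Phi(\varphi(x),y),\qquad \varphi:X\to\mathbb R^d\text{ continuous},\tag{1.2}
$$

where $y$ is the state of the rest of the network. We call $\varphi$ the component's *report*. In this paper, we measure how much can be proved with reports of dimension $d$.

Fix a stable linear component $\Sigma$ with $n$ states and Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $d(\Sigma,\varepsilon)$ be the least report dimension that suffices in every stable linear network whose robustness margin at $\Sigma$ is at least $\varepsilon$. Our main result is

$$
\min\big(n,\,1+\#\{j:\sigma_j>\tfrac\varepsilon2\}\big)\ \le\ d(\Sigma,\varepsilon)\ \le\ \min\big(n,\,1+\#\{j:\sigma_j+\sigma_{j+1}+\cdots\ge\tfrac\varepsilon2\}\big).\tag{1.3}
$$

The lower bound assumes nothing about $\Phi$, and it allows $\varphi$ to be chosen after the network is known. The upper bound uses at most one quadratic storage function together with linear functionals, all chosen in advance.

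It follows that no fixed $d$ gives a complete rule, even for scalar ports. In fact, *every* stable linear component that is controllable and observable occurs in some stable network where it must report as many numbers as it has states. For scalar all-pass components the change is abrupt: above a critical margin a plain sum suffices, and below it the state cannot be compressed at all.

The lower bound comes from trajectories along which the rest of the network returns to its initial state while the component moves from $x$ to $-x$. A Lyapunov function decreases along such a trajectory, so the report must distinguish $x$ from $-x$. If this happens on a large subspace, the Borsuk–Ulam theorem forces $d$ to be large. Most of the work lies in building a network that does this to a given component with the stated margin.

**Related work.** Vector Lyapunov functions go back to Bellman [3]. Limits of sum-type and max-type constructions are studied in [7, 10]. For linear networks, additive quadratic Lyapunov functions are studied in [12, 16]. Peng and Liu [15] study the conservatism caused by summarizing the *model* of each component, whereas our reports summarize its *state*. We know of no earlier lower bound for (1.2) with arbitrary $\Phi$ and $d$.

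Hankel singular values govern the approximation of input-output behavior [1, 9], and antipodal arguments are the standard way to bound continuous widths [6]. Those results do not bound (1.2), since a Lyapunov function for one network need not approximate anything. Our network has the internal model structure of [8], and its filter is modeled on Glover's all-pass construction [9]. The upper bound is closer to known methods. It combines robust model reduction of subsystems, as in [11], with dissipation inequalities that involve auxiliary states, as in [13].

## 2 Certificates as reports

### 2.1 A review of linear components

**Definition 2.1.** A *component* $\Sigma=(A,B,C)$ is an open ODE
$$\dot x=Ax+Ba,\qquad o=Cx$$
on $X=\mathbb R^n$, $n\ge1$, with $A$ Hurwitz. Its transfer function is $G(s)=C(s-A)^{-1}B$, and $\|G\|_\infty=\sup_{\omega\in\mathbb R}\|G(i\omega)\|$.

Every component satisfies (1.1) with quadratic $\varphi,\alpha,\gamma$ and a linear slack below the identity. We allow views to vanish away from the origin, as the sequential wiring lens of [4, §4.3] does.

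The Gramians $W_c,W_o$ solve
$$AW_c+W_cA^\top+BB^\top=0,\qquad A^\top W_o+W_oA+C^\top C=0.$$
The **Hankel singular values** $\sigma_1\ge\dots\ge\sigma_n$ are the square roots of the eigenvalues of $W_cW_o$. We put $\sigma_j=0$ for $j>n$. They are also the singular values of the operator $\mathcal{OC}$ on $L^2(0,\infty)$, where
$$\mathcal Cu=\int_0^\infty e^{At}Bu(t)\,dt,\qquad (\mathcal Ox)(t)=Ce^{At}x.$$
The nonzero ones depend only on $G$, and their number is its McMillan degree $\nu$. The component is *minimal* if it is controllable and observable, that is, if $\nu=n$.

A *model of order $k$* is a transfer function $\hat G(s)=\hat C(s-\hat A)^{-1}\hat B+\hat D$ with $\hat A$ a Hurwitz $k\times k$ matrix. Constants have order $0$. We use three classical facts.

1. **Bounded real lemma** [17]. Suppose a linear system with state $z$, input $u$ and output $w$ has a Hurwitz state matrix and a transfer function of norm less than $c$. Then there is a positive definite quadratic form $S(z)$ such that $\dot S+|w|^2-c^2|u|^2$ is negative definite in $(z,u)$.
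2. **Small-gain theorem** [17]. Suppose two linear systems have Hurwitz state matrices and $\|G_1\|_\infty\|G_2\|_\infty<1$. Then their feedback loop is well posed and has a Hurwitz state matrix.
3. **Glover's bound** [9, §9]. For every $k$ there is a model $\hat G$ of order at most $k$ with $\|G-\hat G\|_\infty\le\sum_{j>k}\sigma_j$.

We gather the other components and the wiring into one object.

**Definition 2.2.** A *context* for $\Sigma$ is a finite-dimensional linear system
$$\dot y=Ey+Ho,\qquad a=Jy+Do$$
such that the state matrix $\mathcal A$ of the closed loop on $X\times Y$ is Hurwitz. Feed the context $o=Cx+w$, where $w$ is a disturbance, and let $Q$ be the closed-loop transfer function from $w$ to $a$. The **margin** of the context is $1/\|Q\|_\infty\in(0,\infty]$.

This is the usual additive robustness margin. By the small-gain theorem, the loop tolerates every stable perturbation of $G$ whose norm is smaller than the margin.

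### 2.2 Reports and antipodal trajectories

We adopt a weak notion of Lyapunov function, which makes the lower bounds stronger.

**Definition 2.3.** A *Lyapunov function* for a closed loop is a real function $V$, defined near the origin, that strictly decreases along every nonzero solution while it stays there. It has a **report of dimension $d$** if (1.2) holds near the origin for some continuous $\varphi$ and some function $\Phi$. We let $d(\Sigma,\varepsilon)$ be the least $d$ such that every context of margin at least $\varepsilon$ admits a Lyapunov function with a report of dimension $d$.

Reporting the whole state shows that $d(\Sigma,\varepsilon)\le n$.

**Remark 2.4.** In [4], parallel products add storage functions, and certified lenses leave them unchanged. A stability proof by COMP therefore has reports of dimension one, however the components were certified. Maxima and nested nonlinear rescalings also have dimension one. Pulling a certificate back along a map that mixes the states of different components discards the given decomposition, and our bounds do not restrict that operation.

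For a context and a time $T>0$, define the *return matrix*
$$
M=\pi_X(I-e^{\mathcal AT})^{-1}\iota_X=\sum_{j\ge0}\pi_Xe^{\mathcal AjT}\iota_X,\tag{2.1}
$$
where $\iota_Xx=(x,0)$ and $\pi_X(x,y)=x$.

**Lemma 2.5.** If $\dim\ker(2M-I)\ge k$, then every report of every Lyapunov function for the closed loop has dimension at least $\min(n,k+1)$.

*Proof.* For $\delta\in X$, write $(I-e^{\mathcal AT})^{-1}(\delta,0)=(M\delta,y)$. Then
$$e^{\mathcal AT}(M\delta,y)=(M\delta-\delta,\ y).$$
If $|\delta|=r$ and $r>0$ is small, the solution joining these points is nonzero and stays near the origin. So $V$ takes different values at its ends. The ends have the same $y$, and hence
$$h(\delta):=\varphi(M\delta)-\varphi(M\delta-\delta)\ne0.$$

Put $l=\min(n-1,k)$. Choose an $l$-dimensional subspace $U\subseteq\ker(2M-I)$ and a unit vector $e\perp U$. On $U$ we have $h(\delta)=\varphi(\delta/2)-\varphi(-\delta/2)$, which is odd.

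On the sphere of radius $r$ in $U\oplus\mathbb Re$, consider the map equal to $h(\delta)$ where $\langle\delta,e\rangle\ge0$ and to $-h(-\delta)$ where $\langle\delta,e\rangle\le0$. The two formulas agree on $U$, so this is a continuous, odd, nowhere vanishing map $S^l\to\mathbb R^d$. By the Borsuk–Ulam theorem [14], a continuous odd map $S^l\to\mathbb R^d$ has a zero when $d\le l$. Thus $d\ge l+1$. ∎

Before treating general components, we give a case that can be computed by hand.

**Example 2.6 (Two damped rings).** Fix $T>0$, an integer $m\ge0$ and $\lambda>1/2$. Put $n=2m+1$ and $\beta=\sqrt{2\lambda-1}$. Let $X$ be the space of real trigonometric polynomials of period $T$ and degree at most $m$, with $|x|^2=\frac1T\int_0^Tx^2$.

Differentiation $\partial$ is skew-symmetric on $X$, with $\|\partial\|=2\pi m/T$ and $e^{\partial T}=I$. Let $b\in X$ represent evaluation at $0$. Then $|b|^2=n$ and $b^\top e^{\partial t}x$ is the value of $x$ at $t$, so
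$$\int_0^Te^{-\partial t}bb^\top e^{\partial t}\,dt=T\,I.$$
Define
$$A=\partial-\lambda I,\qquad B=\beta b/\sqrt n,\qquad C=b^\top/\sqrt n.$$
Since $|B|=\beta$ and $|C|=1$, the storage function $|x|^2$ satisfies the **unit contract**
$$
2\langle x,Ax+Ba\rangle+|x|^2\le a^2,\qquad (Cx)^2\le|x|^2.\tag{2.2}
$$
This is (1.1) with $\alpha=a^2$, $\gamma=o^2$ and zero slack.

Take two copies of this component, with states $x$ and $y$, and feed both the input $a=g\,(Cx-Cy)$. The difference $x-y$ evolves by $A$, so the loop is exponentially stable for every gain $g$. A disturbance on the first output does not affect $x-y$, so $Q=g$.

Put $\mu=e^{-\lambda T}$. Variation of constants gives $\pi_Xe^{\mathcal AjT}\iota_X=\mu^j(1+jg\beta T/n)\,I$, and therefore
$$M=\Big(\frac1{1-\mu}+\frac{g\beta T}{n}\,\frac{\mu}{(1-\mu)^2}\Big)I.$$
This equals $I/2$ when $g=-n\sinh(\lambda T)/(\beta T)$. By Lemma 2.5, every report then has dimension at least $n$, in a context of margin
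$$\frac{\beta T}{n\sinh(\lambda T)}.\tag{2.3}$$

**Corollary 2.7.** For every $d$, there is an exponentially stable linear coupling of two identical components, with scalar ports and satisfying (2.2), that has no Lyapunov function $\Phi(\varphi_1(x_1),\varphi_2(x_2))$ with continuous $\mathbb R^d$-valued $\varphi_i$.

*Proof.* Take $n>d$ in Example 2.6. ∎

## 3 Report dimension from Hankel singular values

To treat an arbitrary component, we replace the gain $g$ by a third component.

**Construction 3.1 (Twin contexts).** Let $(A_f,B_f,C_f)$ be a component, called the *filter*. Its impulse response is $q(t)=C_fe^{A_ft}B_f$ for $t\ge0$, extended by zero for $t<0$. The *twin context* of $\Sigma$ with this filter is
$$\dot x'=Ax'+Ba,\qquad\dot\zeta=A_f\zeta+B_f(o-Cx'),\qquad a=C_f\zeta.$$
The resulting network consists of three components joined by a wiring diagram: $\Sigma$, a copy of $\Sigma$, and the filter, which reads both outputs.

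In the coordinates $(x-x',\zeta,x)$, the closed loop is block triangular with diagonal blocks $A,A_f,A$, so it is Hurwitz. A disturbance does not affect $x-x'$, so the margin is $1/\|\hat q\|_\infty$, where $\hat q$ is the Fourier transform of $q$.

**Theorem 3.2.** Let $\Sigma$ be a component with $n$ states, let $\varepsilon>0$, and put $k=\#\{j:\sigma_j>\varepsilon/2\}$. There is a twin context of margin greater than $\varepsilon$ in which every report of every Lyapunov function has dimension at least $\min(n,k+1)$.

The proof is in Appendix A. Its starting point is a non-causal filter that turns the future output of a state $x$ into a past input that would have produced $x$. This is possible with gain at most $1/\sigma$ on a subspace with one dimension for each Hankel singular value above $\sigma$. A long delay then makes the filter causal.

The converse applies to any number of components at once.

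**Theorem 3.3.** Let $\Sigma_1,\dots,\Sigma_N$ be components, and let $\hat G_i$ be models of orders $k_i$ with $\|G_i-\hat G_i\|_\infty<\varepsilon/2$. There are positive definite quadratic forms $\psi_i$ on $X_i$ and linear maps $\ell_i:X_i\to\mathbb R^{k_i}$, each depending only on $\Sigma_i$, $\hat G_i$ and $\varepsilon$, with the following property. Every context of margin at least $\varepsilon$ for the parallel product of the $\Sigma_i$ admits a positive definite quadratic Lyapunov function
$$
V=\sum_i\psi_i(x_i)+\Psi(\ell_1x_1,\dots,\ell_Nx_N,\,y)\tag{3.1}
$$
with $\dot V\le-cV$ for some $c>0$.

The proof is in Appendix B. Formula (3.1) keeps the sum used by COMP and adds one term, which is the only part that depends on the network. Since $V$ is quadratic and $\dot V\le-cV$, it is also a local Lyapunov function for any $C^1$ network with the same linearization.

**Corollary 3.4.** The bounds (1.3) hold for every component and every $\varepsilon>0$. In particular, if $\nu\ge1$ and $\varepsilon<2\sigma_\nu$, then
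$$d(\Sigma,\varepsilon)=\min(n,\nu+1).$$

*Proof.* The lower bound is Theorem 3.2. Let $k$ be the count on the right of (1.3). Then $\sum_{j>k}\sigma_j<\varepsilon/2$, so Glover's bound and Theorem 3.3 give a report $(\psi,\ell)$ of dimension at most $k+1$. When $\varepsilon<2\sigma_\nu$, both counts equal $\nu$. ∎

**Example 3.5 (All-pass components).** Let $\Theta$ be a stable real rational function of degree $n\ge2$ with $|\Theta(i\omega)|=1$, such as $\big(\frac{1-s}{1+s}\big)^n$. Let $\sigma>0$, and let $\Sigma$ be a minimal realization of $\sigma\,(\Theta-\Theta(\infty))$. All $n$ Hankel singular values equal $\sigma$ [9, §5], and the constant model $-\sigma\Theta(\infty)$ has error $\sigma$. Hence
$$d(\Sigma,\varepsilon)=\begin{cases}n&\text{if }\varepsilon<2\sigma,\\ 1&\text{if }\varepsilon>2\sigma.\end{cases}$$
In the second case (3.1) is a plain sum $\psi(x)+\Psi(y)$. So the factor $1/2$ cannot be improved in either theorem.

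## 4 Counting reports for components of bounded bandwidth

We now give a count that does not involve the number of states. Let $d_{\max}(L,\varepsilon)$ be the supremum of $d(\Sigma,\varepsilon)$ over components of any dimension that have scalar input and output, satisfy (2.2), and have bandwidth $\|A\|\le L$.

**Theorem 4.1.** As $L\to\infty$ and $\ln(1/\varepsilon)/\ln L\to\infty$,
$$d_{\max}(L,\varepsilon)=\Big(\frac2\pi+o(1)\Big)\,L\ln\frac1\varepsilon.$$

For the upper bound we estimate singular values by rational functions, a well-known method (see [2]). We use the Crouzeix–Palencia theorem [5]: if $f$ is rational with no pole on the numerical range of $A$, then $\|f(A)\|$ is at most $1+\sqrt2$ times the supremum of $|f|$ there.

*Proof.* For the lower bound, fix $\lambda>1/2$ in Example 2.6 and take
$$T=\frac{\ln(1/\varepsilon)-2\ln L}{\lambda},\qquad m=\Big\lfloor\frac{(L-\lambda)T}{2\pi}\Big\rfloor.$$
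Then $\|A\|\le L$ and, eventually, $n\le LT$. The margin (2.3) is at least $2\beta e^{-\lambda T}/L=2\beta L\varepsilon$, which eventually exceeds $\varepsilon$. Thus $d_{\max}\ge n\sim L\ln(1/\varepsilon)/(\pi\lambda)$. Now let $\lambda\downarrow1/2$.

For the upper bound, (2.2) implies $\|\mathcal C\|\le1$, $\|\mathcal O\|\le1$ and $A+A^\top\le-I$. The numerical range of $A$ therefore lies in
$$\Omega=\{s:|s|\le L,\ \operatorname{Re}s\le-\tfrac12\}.$$
Identify $u\in L^2(0,\infty)$ with $\tilde u(s)=\int_0^\infty e^{st}u(t)\,dt$ in the Hardy space $H^2$ of the left half-plane. Then $\mathcal Cu=\tilde u(A)B$.

Let $f(s)=\prod_{j=1}^k\frac{s-p_j}{s+\bar p_j}$ with $\operatorname{Re}p_j<0$. Multiplication by $f$ is an isometry of $H^2$ onto a subspace of codimension $k$. On that subspace $\mathcal C$ has norm at most $\|f(A)\|$. Hence
$$\sigma_{k+1}\le\|f(A)\|\le(1+\sqrt2)\sup_\Omega|f|.\tag{4.1}$$
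At $s=-\xi+i\omega\in\Omega$, a zero at $-h+i\tau$ contributes to $-\ln|f(s)|$ the amount
$$
-\frac12\ln\Big(1-\frac{4\xi h}{(\xi+h)^2+(\omega-\tau)^2}\Big)\ \ge\ \frac{2\xi h}{(\xi+h)^2+(\omega-\tau)^2}.\tag{4.2}
$$

Fix $0<\eta<1$ and assume $L\ge\eta^{-3}$. Put
$$h=\frac1\eta,\qquad R=\ln\frac{26L}{\varepsilon},\qquad c_\eta=\frac4{2+\eta}\arctan\frac1{2\eta},\qquad\delta=\frac{c_\eta}{R+1}.$$
We place two groups of zeros.

The first group consists of the points $-h+i\tau$ with $\tau\in\delta\mathbb Z$ and $|\tau|\le(1+\eta)L$. The right side of (4.2) is at most $1/2$ and decreases with $|\omega-\tau|$. Compare its sum over $|\omega-\tau|\le\eta L$ with the corresponding integral. For $1/2\le\xi\le\eta^2L$, this group contributes at least
$$\frac1\delta\cdot\frac{4\xi h}{\xi+h}\arctan\frac{\eta L}{\xi+h}-1\ \ge\ \frac{c_\eta}\delta-1=R.$$

The second group consists of $\lceil2R/\eta^2\rceil$ zeros at $-L$. Each contributes at least $\xi/(2L)$, because $|s-L|\le2L$. So this group contributes at least $R$ when $\xi\ge\eta^2L$.

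Let $k$ be the total number of zeros. Then $|f|\le e^{-R}$ on $\Omega$, and each further zero at $-L$ gains a factor $e^{-1/(4L)}$. By (4.1),
$$\sum_{j>k}\sigma_j\le(1+\sqrt2)(4L+1)e^{-R}<13Le^{-R}=\frac\varepsilon2.$$
Corollary 3.4 gives
$$d_{\max}\le k+1\le\Big(\frac{2(1+\eta)}{c_\eta}+o(1)\Big)L\ln\frac1\varepsilon.$$
Finally, $c_\eta\to\pi$ as $\eta\downarrow0$. ∎

## 5 Conclusion and Future Work

Changing the aggregation in COMP, or giving storage functions a fixed number of continuous coordinates, cannot make the rule complete. For a linear component, the number of coordinates needed at a given margin lies between the classical lower and upper bounds on the order of a reduced model.

Three questions remain. The two sides of (1.3) can differ when the Hankel singular values decay slowly, and we do not know the exact value there. Our contexts are tuned to produce an exact eigenspace, so the lower bound concerns the worst case and leaves generic networks open. Finally, we do not know what replaces the Hankel singular values for a given nonlinear component.

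## A Construction of the context in Theorem 3.2

Let $p\in L^1(\mathbb R)$ take values in the real matrices mapping outputs of $\Sigma$ to inputs. Define
$$K_p(t)=\int_0^\infty\!\!\int_0^\infty e^{Ar}B\,p(t-r-s)\,Ce^{As}\,dr\,ds.$$
Start a twin context at $(x,x',\zeta)=(x_0,0,0)$. Then $x-x'=e^{At}x_0$, and so $x(t)=(e^{At}+K_q(t))x_0$. By (2.1), its return matrix is
$$
M(q,T)=(I-e^{AT})^{-1}+\Lambda_T(q),\qquad\Lambda_T(q):=\sum_{j\ge1}K_q(jT).\tag{A.1}
$$
Since $A$ is Hurwitz, there are $c,\theta>0$ such that, for all $p$ and all $T\ge1$,
$$
\|K_p(t)\|\le c\int_{-\infty}^te^{-\theta(t-s)}\|p(s)\|\,ds,\qquad
\sum_{j\in\mathbb Z}\|K_p(jT)\|\le\frac{c\,\|p\|_1}{1-e^{-\theta}}.\tag{A.2}
$$

We first build the non-causal filter.

**Lemma A.1.** Let $\Sigma$ be minimal, and let $0<\sigma<\sigma_k$ be different from every $\sigma_j$. There is $p\in L^1(\mathbb R)$ such that $\|\hat p\|_\infty\le1/\sigma$ and $K_p(0)$ is the identity on a subspace of dimension at least $k$.

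*Proof.* Put $F=B^\top W_c^{-1}$ and $\Xi=W_o-\sigma^2W_c^{-1}$. The matrix $W_c^{1/2}\Xi W_c^{1/2}$ has eigenvalues $\sigma_j^2-\sigma^2$. So $\Xi$ is invertible and has at least $k$ positive eigenvalues. The Gramian equations give
$$
A^\top W_c^{-1}+W_c^{-1}A=-F^\top F,\qquad A^\top\Xi+\Xi A=\sigma^2F^\top F-C^\top C.\tag{A.3}
$$
Consider the following system, with input $v$ and output $u$:
$$
\dot\xi_1=A\xi_1+\Xi^{-1}C^\top(C\xi_1+v),\qquad\dot\xi_2=A\xi_2+Bu,\qquad u=F(\xi_1+\xi_2).\tag{A.4}
$$
Its state matrix is block triangular, with diagonal blocks
$$A_1=A+\Xi^{-1}C^\top C,\qquad A_2=A+BF=-W_cA^\top W_c^{-1}.$$
In particular, $-A_2$ is Hurwitz. By (A.3),
$$A_1^\top\Xi+\Xi A_1=C^\top C+\sigma^2F^\top F.\tag{A.5}$$

If $A_1z=i\omega z$, then (A.5) gives $Cz=0$. Hence $Az=i\omega z$ and $z=0$. So the state matrix of (A.4) has no imaginary eigenvalue. Every bounded input on $\mathbb R$ therefore has a unique bounded solution. Its output is $u=p*v$, for a kernel $p$ that decays exponentially in both directions.

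To bound the gain, use (A.3) to compute
$$
\tfrac{d}{dt}\,\xi_1^\top\Xi\xi_1=\sigma^2|F\xi_1|^2+|C\xi_1+v|^2-|v|^2,\qquad
\tfrac d{dt}\,\xi_2^\top W_c^{-1}\xi_2=|u|^2-|F\xi_1|^2.
$$
Add $\sigma^2$ times the second identity to the first. For bounded $v$ with compact support, the bounded solution vanishes at $\pm\infty$, so integration gives $\sigma\|u\|_2\le\|v\|_2$. Thus $\|\hat p\|_\infty\le1/\sigma$.

By (A.5), the form $z^\top\Xi z$ is nondecreasing along $\dot z=A_1z$. It is therefore nonpositive on the stable subspace of $A_1$, which consequently has dimension at most $n-k$. So the unstable subspace $U$ of $A_1$ has dimension at least $k$.

Let $x\in U$. Take $v(t)=Ce^{At}x$ for $t\ge0$ and $v(t)=0$ for $t<0$. Consider the solution of (A.4) passing through $(-x,x)$ at time $0$. For $t\ge0$ it equals $(-e^{At}x,e^{At}x)$. For $t\le0$ it satisfies
$$\xi_1=-e^{A_1t}x,\qquad \dot\xi_2=A_2\xi_2+BF\xi_1,$$
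so both parts decay as $t\to-\infty$. It is thus the bounded solution. As $\xi_2$ is a bounded solution of $\dot\xi_2=A\xi_2+Bu$, we obtain
$$x=\xi_2(0)=\int_0^\infty e^{Ar}B\,(p*v)(-r)\,dr=K_p(0)x.\qquad∎$$

Making this filter causal introduces small errors, while Lemma 2.5 needs an exact eigenspace. The next lemma allows us to cancel them.

**Lemma A.2.** If $\Sigma$ is minimal, the vector space $\mathcal L=\{K_p(0):p\in L^1(\mathbb R)\}$ contains every real polynomial in $A$.

*Proof.* Suppose $\operatorname{tr}(ZK_p(0))=0$ for all $p$. It suffices to show that $\operatorname{tr}(ZA^j)=0$ for all $j\ge0$. We have
$$\operatorname{tr}(ZK_p(0))=\int_0^\infty\operatorname{tr}\Big(p(-\tau)\int_0^\tau Ce^{As}Ze^{A(\tau-s)}B\,ds\Big)\,d\tau,$$
so the inner integral vanishes for every $\tau\ge0$. That integral is the derivative at $h=0$ of $Ce^{A_h\tau}B$, where $A_h=A+hZ$. Expanding in $\tau$ gives
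$$CA_h^jB=CA^jB+O(h^2)\qquad\text{for each }j.$$

Let $\mathsf O_h$ and $\mathsf R_h$ be the observability and reachability matrices of $(A_h,B,C)$. Then $\mathsf O_hA_h^j\mathsf R_h=\mathsf O_0A^j\mathsf R_0+O(h^2)$. By minimality, $\mathsf O_0$ has a left inverse and $\mathsf R_0$ has a right inverse. Multiplying by these gives
$$P_hA_h^jP'_h=A^j+O(h^2),$$
where $P_h$ and $P_h'$ are polynomial in $h$ and $P_0=P_0'=I$. The case $j=0$ shows that $P'_h=P_h^{-1}+O(h^2)$. Taking traces, we find $\operatorname{tr}A_h^j=\operatorname{tr}A^j+O(h^2)$. Hence $j\operatorname{tr}(ZA^{j-1})=0$ for all $j\ge1$. ∎

*Proof of Theorem 3.2.* By Lemma 2.5, it suffices to find a filter and a time $T$ with
$$\|\hat q\|_\infty<1/\varepsilon,\qquad \dim\ker(2M(q,T)-I)\ge k.$$
For $k=0$, take $q=0$. Assume from now on that $k\ge1$.

We first reduce to the minimal case. Let $\mathcal R$ be the reachable subspace and $\mathcal N$ the unobservable subspace. Each $K_q(t)$ maps into $\mathcal R$ and vanishes on $\mathcal N$. By (A.1), $2M-I$ therefore preserves $\mathcal R\cap\mathcal N\subseteq\mathcal R\subseteq X$.

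On $\mathcal R\cap\mathcal N$ and on $X/\mathcal R$ it acts as $(I+e^{AT})(I-e^{AT})^{-1}$, which is invertible. On $\mathcal R/(\mathcal R\cap\mathcal N)$ it acts as the corresponding matrix for the minimal realization. The two kernels thus have the same dimension, and we may assume that $\Sigma$ is minimal.

Choose $\sigma\in(\varepsilon/2,\sigma_k)$. Let $p_0$ be $-1/2$ times the kernel from Lemma A.1. Then $\|\hat p_0\|_\infty\le1/(2\sigma)<1/\varepsilon$, and
$$M_*:=I+K_{p_0}(0)$$
equals $I/2$ on a subspace of dimension at least $k$. We will realize $M_*$ exactly as a return matrix.

The impulse responses of filters form a vector space containing all matrix combinations of the functions $e^{-jt}$, $j\ge1$. By the substitution $r=e^{-t}$ and the Weierstrass theorem, this space is dense in $L^1(0,\infty)$. So for any $p\in L^1(\mathbb R)$ we can choose impulse responses $q^T$ with
$$\|q^T(\cdot+T)-p\|_1\to0\qquad\text{as }T\to\infty.$$
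Translation does not change the norm of a Fourier transform, so $\|\widehat{q^T}\|_\infty\to\|\hat p\|_\infty$. Moreover, by (A.2),
$$\Lambda_T(q^T)=\sum_{j\ge0}K_p(jT)+o(1)\ \longrightarrow\ K_p(0).\tag{A.6}$$
Here the sum over $j\ge1$ tends to zero for compactly supported $p$ by the first bound in (A.2), and then for every $p$ by the second.

Pick $p_1,\dots,p_m$ such that the matrices $K_{p_i}(0)$ form a basis of $\mathcal L$. Choose $q_i^T$ as above for $i=0,\dots,m$. Every $\Lambda_T(q)$ lies in $\mathcal L$, since $K_q(t)=K_{q(\cdot+t)}(0)$. By (A.6), the matrices $\Lambda_T(q_i^T)$ with $i\ge1$ form a basis of $\mathcal L$ for large $T$, and this basis converges to the chosen one.

Now consider the error
$$M_*-M(q_0^T,T)=I-(I-e^{AT})^{-1}+K_{p_0}(0)-\Lambda_T(q_0^T).$$
It tends to zero. It lies in $\mathcal L$ by Lemma A.2, because $(I-e^{AT})^{-1}$ is a polynomial in $A$. Hence it equals $\sum_{i\ge1}c_i^T\Lambda_T(q_i^T)$ with coefficients $c_i^T\to0$.

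For large $T$, the filter with impulse response $q=q_0^T+\sum_{i\ge1}c_i^Tq_i^T$ satisfies both $M(q,T)=M_*$ and $\|\hat q\|_\infty<1/\varepsilon$. ∎

## B Proof of Theorem 3.3

We run each reduced model alongside its component, add up storage functions for the enlarged network, and then eliminate the auxiliary states.

*Proof.* Put $\rho=\varepsilon/2$. Attach to $\Sigma_i$ the auxiliary system
$$\dot\xi_i=\hat A_i\xi_i+\hat B_ia_i,\qquad w_i=C_ix_i-\hat C_i\xi_i-\hat D_ia_i.$$
The transfer function from $a_i$ to $w_i$ is $G_i-\hat G_i$. The bounded real lemma gives a positive definite quadratic form $S_i(x_i,\xi_i)$ such that
$$\dot S_i+|w_i|^2-\rho^2|a_i|^2\quad\text{is negative definite in }(x_i,\xi_i,a_i).\tag{B.1}$$
Completing the square, write
$$S_i(x_i,\xi_i)=\psi_i(x_i)+S_i'(\xi_i-\ell_ix_i),$$
with $\psi_i$ and $S_i'$ positive definite and $\ell_i$ linear. None of these data depend on a context.

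Drop the indices to denote parallel products, and put $\Delta=G-\hat G$. Then $\|\Delta\|_\infty<\rho$. Given a context of margin at least $\varepsilon$, consider the *reduced loop* with input $w$ and output $a$:
$$\dot\xi=\hat A\xi+\hat Ba,\qquad\dot y=Ey+Ho,\qquad a=Jy+Do,\qquad o=\hat C\xi+\hat Da+w.$$
It is well posed, because $D=Q(\infty)$ and $\hat D=-\Delta(\infty)$ give $\|D\|\|\hat D\|<1/2$.

Take a solution of the reduced loop and let $x$ solve $\dot x=Ax+Ba$ with $x(0)=0$. Then $(x,y)$ solves the original loop with disturbance
$$w-(Cx-\hat C\xi-\hat Da).$$
For $w=0$, this gives a solution of the feedback interconnection of Hurwitz realizations of $Q$ and $-\Delta$. It decays by the small-gain theorem, so the reduced loop is Hurwitz. For zero initial states, the same description gives $a=Q(w-\Delta a)$. The gain from $w$ to $a$ is therefore at most
$$\frac1{\varepsilon-\|\Delta\|_\infty}<\frac1\rho.$$
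By the bounded real lemma, there is a positive definite quadratic form $W(\xi,y)$ such that
$$\dot W+\rho^2|a|^2-|w|^2\quad\text{is negative definite in }(\xi,y,w).\tag{B.2}$$

Now run the original closed loop with the auxiliary systems attached. Both (B.1) and (B.2) apply, with the same $a$ and $w$. Their sum shows that $\tilde V=\sum_iS_i+W$ satisfies $\dot{\tilde V}\le-c\tilde V$ for some $c>0$. Define
$$V(x,y)=\min_\xi\tilde V(x,\xi,y)=\sum_i\psi_i(x_i)+\min_\xi\Big(\sum_iS_i'(\xi_i-\ell_ix_i)+W(\xi,y)\Big).$$
This is a positive definite quadratic form of the shape (3.1).

The auxiliary states do not influence $(x,y)$, so along any closed-loop solution we may start $\xi$ at the minimizer. Then
$$V(x(t),y(t))\le\tilde V(x(t),\xi(t),y(t))\le e^{-ct}\,V(x(0),y(0)),$$
and differentiating at $t=0$ gives $\dot V\le-cV$. ∎
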